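# A Short Proof of the Adaptive Contrastive Estimation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Foster et al. (2020) that adaptive contrastive estimation (ACE) yields lower bounds that increase to the expected information gain. Monotonicity and convergence, previously established by separate arguments, both follow from one conditional Jensen inequality. The proof needs neither a law of large numbers nor bounded importance weights. It shows that convergence holds unless every ACE bound equals $-\infty$. This exception is necessary, even under the boundedness assumption of the original proof, so each claim is obtained in every case in which it is true.

## 1 INTRODUCTION

Choosing an experiment requires a way to measure how much we expect to learn from it. In Bayesian optimal experimental design, the usual measure is the expected information gain (EIG), the mutual information between a latent variable $\theta$ and the outcome $y$ (Lindley, 1956). Because the marginal density of $y$ is rarely available, the EIG is often replaced by a tractable bound.

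One such bound is ACE (Foster et al., 2020), which compares the value of $\theta$ that generated $y$ with $L$ contrastive samples from an inference network. Theorem 1 of that paper makes four claims. The error is an expected Kullback–Leibler (KL) divergence, it tends to zero as $L\to\infty$, it does so monotonically, and it vanishes when the network equals the posterior.

The published proof contains three arguments. It symmetrizes over one mixture distribution to identify the error, and over a second mixture to obtain monotonicity. It then takes the limit with the strong law of large numbers and bounded convergence. This last step adds a boundedness assumption, which turns out to be insufficient.

We keep the first argument and replace the other two by a single inequality. To compare $L$ contrastive samples with $K\ge L$, we condition on the samples already drawn and average out the new ones. This gives an explicit lower bound on the improvement. That lower bound is nonnegative, which proves monotonicity. As $K\to\infty$ it approaches the whole remaining error, which proves convergence.

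## 2 BACKGROUND

### 2.1 The ACE bound

The design $\xi$ and network parameters $\phi$ are fixed throughout, so we omit them. Let $p(\theta)p(y|\theta)$ be a model and $q(\theta|y)$ an inference network, with densities taken with respect to $\sigma$-finite measures. Draw $(\theta_0,y)$ from the model and, given this pair, draw $\theta_1,\theta_2,\dots$ independently from $q(\cdot|y)$. An unsubscripted $\mathbb E$ refers to this joint distribution.

The EIG is

$$
I=\mathbb E[g_*]\in[0,\infty],\qquad g_*=\log\frac{p(y|\theta_0)}{p(y)}. \tag{1}
$$

The ACE bound $I_L=I_{ACE}(\xi,\phi,L)$ is

$$
I_L=\mathbb E[g_L],\qquad g_L=\log\frac{p(y|\theta_0)}{\frac1{L+1}\sum_{\ell=0}^L w_\ell},\qquad w_\ell=\frac{p(\theta_\ell)p(y|\theta_\ell)}{q(\theta_\ell|y)}. \tag{2}
$$

We set $w_0=\infty$ if $q(\theta_0|y)=0$. As any statement about them presupposes, the expectations $I_L$ are taken to exist, but they may be infinite.

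The error is expressed through two densities on $\theta_{0:L}$ given $y$:

$$
P=\frac1{L+1}\sum_{\ell=0}^L p(\theta_\ell|y)\prod_{k\ne\ell}q(\theta_k|y),\qquad Q=\prod_{\ell=0}^L q(\theta_\ell|y). \tag{3}
$$

Under $Q$, all samples come from the network. Under $P$, one uniformly chosen sample comes from the posterior instead.

### 2.2 Existing proofs

For a fixed outcome $y$, the lower bound, monotonicity and convergence claims appear in Sobolev and Vetrov (2019), who build on Yin and Zhou (2018) and Molchanov et al. (2019). The use of the strong law with bounded weights goes back to Burda et al. (2016). In the sequential setting, Foster et al. (2021) justify bounded convergence by assuming bounded likelihood ratios, as do Strouwen and Micluţa-Câmpeanu (2026).

Monotonicity can also be derived from the convex ordering of sample means (Marshall and Proschan, 1965; Mattei and Frellsen, 2022), by writing the error as a convex functional of a sample mean under $Q$. Convergence then still needs its own argument, such as a law of large numbers together with uniform integrability.

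The work closest to ours averages out all the contrastive samples at once. Van den Oord et al. (2018) replace their contribution by its mean, as an approximation. Related inequalities appear in Ryu et al. (2025) and, for bounded critics, in Whiteley (2026, Lemma 2). Foster et al. (2020, Theorem 3) linearize the logarithm and then average. This gives convergence with a rate, but under a moment condition that bounded weights do not imply (Section 4.1).

## 3 AVERAGING OUT THE NEW SAMPLES

### 3.1 One inequality for monotonicity and convergence

We normalize the weights and write

$$
r_\ell=\frac{p(\theta_\ell|y)}{q(\theta_\ell|y)},\qquad M_L=\frac1{L+1}\sum_{\ell=0}^L r_\ell. \tag{4}
$$

The error of $I_L$ is then $\mathbb E[\log M_L]$, and the gain from enlarging $L$ to $K$ is $\mathbb E[-\log(M_K/M_L)]$. By Jensen's inequality, replacing each new $r_\ell$ by one can only reduce this gain. Thus, when $I_L>-\infty$,

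$$
I_K\ \ge\ I_L+\mathbb E\left[-\log\left(a+\frac{1-a}{M_L}\right)\right],\qquad a=\frac{L+1}{K+1}. \tag{5}
$$

The argument of the logarithm has mean at most one, so the last term is nonnegative. As $K\to\infty$, its integrand tends to $\log M_L$, whose mean is the error. These two observations give claims 3 and 2 of the following theorem.

**Theorem 1.** *Every model and inference network satisfy the following.*

1. *$I_L\le I$ and, unless the left side below is $\infty-\infty$,*
$$I-I_L=\mathbb E_{p(y)}\big[\mathrm{KL}(P\,\|\,Q)\big]\ge0.$$
2. *$I_L\to I$ as $L\to\infty$, unless $I_L=-\infty$ for every $L$.*
3. *$I_K\ge I_L$ whenever $K\ge L\ge0$.*
4. *If $q(\theta|y)=p(\theta|y)$, then $I_L=I$ for every $L$.*

The complete proof is in Appendix A. Its treatment of claims 1 and 4 is that of Foster et al. (2020). The fact that $\mathbb E[1/M_L]\le1$ is a form of the harmonic mean identity, used for upper bounds on marginal likelihoods by Grosse et al. (2015). What we believe to be new is the use of (5), from an arbitrary starting point $L$, to prove claims 2 and 3 together. Table 1 shows what this saves.

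*Table 1: Ingredients of the two proofs.*

| | Foster et al. (2020) | This paper |
|---|---|---|
| Claims 1 and 4 | Bayes' rule and symmetry | The same |
| Claim 3 | A second mixture, symmetrization and KL identity | Inequality (5) |
| Claim 2 | Separate control of $w_0$, the strong law, bounded convergence | Fatou's lemma in (5) |
| Condition for claim 2 | Bounded weights (not sufficient) | Some $I_L>-\infty$ (necessary and sufficient) |

### 3.2 The exceptional case

The original statement has no exception in claim 2, and its proof assumes instead that $p(\theta)p(y|\theta)/q(\theta|y)$ is bounded. Our formulation loses nothing: since $I\ge0$, convergence is false whenever every $I_L$ equals $-\infty$. Section 4.2 shows that this can happen with bounded weights.

The exception can be checked using only $I_0=\mathbb E[\log(q(\theta_0|y)/p(\theta_0))]$, the bound of Barber and Agakov (2003). The following result is not used in the proof of Theorem 1.

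**Theorem 2.** *We have $I_L\to I$ if and only if $I_0>-\infty$. Otherwise $I_L=-\infty$ for every $L$. In particular, convergence holds in each of these cases.*

1. *The network is the prior, as in prior contrastive estimation.*
2. *The weights are bounded and $\mathbb E[\log p(y|\theta_0)]>-\infty$.*

## 4 EXAMPLES

We give two models whose weights are bounded by one. Convergence holds in the first and fails in the second.

### 4.1 A noiseless observation

Let $p(\theta)=2^{-\theta}$ on the positive integers, let $y=\theta$, and take $q$ to be the prior. Each weight is zero or one. However, $g_*=\theta_0\log2$ is unbounded, so the bounded convergence theorem does not apply. Also $\mathbb E[r_0]=\sum_{k\ge1}2^{-k}2^k=\infty$, so the moment condition in Theorem 3 of Foster et al. (2020) fails.

Since $I_0=0$, Theorem 1 gives $I_L\uparrow I=2\log2$.

### 4.2 An uninformative experiment

Let $\theta$ be uniform on $\{0,1\}$. Let $y$ be independent of $\theta$, with $p(y)\propto1/(y\log^2y)$ on $\{2,3,\dots\}$. Then $I=0$. Moreover $\mathbb E[\log p(y)]=-\infty$, because $\sum_y1/(y\log y)$ diverges.

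Take $q(0|y)=p(y)/2$ and $q(1|y)=1-p(y)/2$. The weight is $1$ at $\theta=0$ and $p(y)/(2-p(y))\le1$ at $\theta=1$. We have $g_0=\log p(y)$ when $\theta_0=0$, and $g_0\le\log2$ when $\theta_0=1$. Hence $I_0=-\infty$, and by Theorem 2 every $I_L$ equals $-\infty$. Bounded weights alone therefore do not imply convergence.

## 5 CONCLUSIONS

The ACE theorem follows from one symmetry argument, one conditional Jensen inequality and Fatou's lemma. The inequality which shows that further samples never hurt also shows that they remove the whole error in the limit. The argument covers unbounded weights and infinite EIG, and it identifies exactly when the bound converges.

## A AVERAGING OUT THE NEW SAMPLES

### A.1 Proof of Theorem 1

We use the following consequence of $-\log Z\ge1-Z$:

$$
\text{if } Z\ge0 \text{ and } \mathbb E[Z]\le1,\text{ then } \mathbb E[-\log Z]\text{ exists and lies in }[0,\infty]. \tag{6}
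$$

**Claims 1 and 4.** Bayes' rule gives $w_\ell=p(y)r_\ell$. From this and (3), almost surely

$$
g_L=g_*-\log M_L,\qquad M_L=P/Q. \tag{7}
$$

If $q$ is the posterior, then $M_L=1$, which proves claim 4.

Given $y$, the sample $\theta_0$ is a posterior draw. Since $M_L$ is symmetric in $\theta_{0:L}$, its law is the same whichever position holds that draw, and so equals its law under $P$. Therefore

$$
\mathbb E[1/M_L]=\mathbb E_{p(y)}\left[\int_{P>0}Q\right]\le1,\qquad \mathbb E[\log M_L]=\mathbb E_{p(y)}\big[\mathrm{KL}(P\,\|\,Q)\big]\ge0. \tag{8}
$$

Together with (7), this proves claim 1.

**Claims 2 and 3.** Fix $L$ with $I_L>-\infty$. Claim 3 is trivial for any other $L$, and claim 2 assumes that such an $L$ exists. Then $0<M_L<\infty$ almost surely.

Let $K\ge L$ and $a=(L+1)/(K+1)$. Given $(y,\theta_{0:L})$, each $r_\ell$ with $\ell>L$ has mean $\int_{q>0}p(\theta|y)\,d\theta\le1$. Hence

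$$
\mathbb E\left[\frac{M_K}{M_L}\,\middle|\,y,\theta_{0:L}\right]\le a+\frac{1-a}{M_L}=:Z_K.
$$

By (8) we have $\mathbb E[Z_K]\le1$, so (6) applies to both $Z_K$ and $M_K/M_L$. Using (7), the conditional Jensen inequality and (6) in turn,

$$
I_K=I_L+\mathbb E\left[-\log\frac{M_K}{M_L}\right]\ \ge\ I_L+\mathbb E[-\log Z_K]\ \ge\ I_L.
$$

This proves (5) and claim 3.

As $K\to\infty$, we have $-\log Z_K\to\log M_L$. Also $-\log Z_K\ge1-Z_K\ge-1/M_L$, which is integrable by (8). Fatou's lemma and (7) give

$$
\liminf_{K\to\infty}I_K\ \ge\ I_L+\mathbb E[\log M_L]=I.
$$

Since $I_K\le I$, claim 2 follows. $\square$

### A.2 Proof of Theorem 2

If $I_0>-\infty$, Theorem 1 gives convergence. For the converse, $M_L\ge M_0/(L+1)$ and (7) give $I_L\le I_0+\log(L+1)$, an inequality also found in Brekelmans et al. (2022). Thus $I_0=-\infty$ forces $I_L=-\infty$ for every $L$, whereas $I\ge0$.

If $q$ is the prior, then $g_0=0$. If the weights are at most $B$, then $g_0\ge\log p(y|\theta_0)-\log B$. So $I_0>-\infty$ in both listed cases. $\square$
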